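# CONCENTRATION OF OPTIMAL NETWORKS AT THE CENTRE OF A HIGH-DIMENSIONAL CUBE, FOR RANDOM FIELDS WITH SMOOTH PRODUCT COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantity that depends on many variables is commonly interpolated from stations spread evenly over the region of interest. We show that in a standard class of models the optimal network does the opposite.

Let $Z$ be a random field on $[-1,1]^m$ with known mean, observed without error at $n$ stations. Its covariance is a product of identical smooth factors (for instance Gaussian, or Matérn of order greater than 3), with correlation length proportional to $\sqrt m$. For $m$ large and $n$ at most polynomial in $m$, we determine the smallest integrated variance of estimation error, up to a small remainder, and attain it to that accuracy with one arbitrarily small cluster. Then we prove that every optimal or sufficiently nearly optimal network is concentrated. The proportion of its stations farther than $R$ from the centre is $O(R^{-2}+m^{-1}\log m)$, although a typical point of the cube is at distance $\sqrt{m/3}$. For the Gaussian covariance, with $n\ge5$ fixed and $m$ large, the collapse is exact: no optimal network exists, and every minimizing sequence shrinks to the centre.

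Key words: Best linear unbiased predictor, network design, integrated mean squared error, coalescing stations, high dimension.

## 1. Introduction and summary:

A random field $Z$ is to be estimated over a region $A$ from its values on a network $X=\{x_1,\dots,x_n\}$ of distinct stations in $A$. The network is judged by $t(X)$, the average over $A$ of the variance of estimation error. We write $t_n$ for the infimum of $t(X)$ over networks of $n$ stations.

Cabannes (1980) proved that two very close stations are in general not redundant when $Z$ is differentiable, because together they measure a derivative. He suggested that extra measurements at an existing site can be a better investment than a new site. This leaves a question open. If all $n$ stations may be placed freely, does the best network contain clusters?

Sacks et al. (1989) observed that stations chosen one at a time tend to pile up. Crary and Stormann (2015) found numerically planar networks that appear globally optimal and contain a coincident pair, and they asked for a proof. Ordinary practice is to fill the region, for instance with a Latin hypercube of $10m$ points in dimension $m$ (Loeppky et al. 2009).

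We answer the question for $A=[-1,1]^m$ with $m$ large, under the model of Section 2. That model has a smooth product covariance, correlation length of order $\sqrt m$, exact measurements, known mean, and $n\le m^\kappa$ with $\kappa$ fixed. Define $k\ge1$ by

$$n_k\le n<n_{k+1},\qquad n_k=\binom{m+k}{k-1}.\tag{1.1}$$

Thus $n_1=1$ and $n_2=m+2$. Such a network can be expected to estimate the interactions of fewer than $k$ variables and some of the interactions of $k$ variables. Each of the latter contributes a variance of order $m^{-k}$.

In Sections 2 and 3 we determine $t_n$ up to $O(nm^{-k-1})$, which is the variance of $O(n/m)$ such interactions. An explicit cluster of arbitrarily small diameter is optimal to this accuracy.

In Section 4 we prove the main result. **Every** network with $t(X)\le t_n+nm^{-k-1}$ satisfies

$$\frac{\#\{j:|x_j|>R\}}{n}\le C\Big(\frac1{R^2}+\frac{\log m}{m}\Big)\qquad\text{for all }R\ge1,\tag{1.2}$$

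where $C$ does not depend on $m$ or $n$. Here $|\cdot|$ is the Euclidean norm, so the cube has diameter $2\sqrt m$. The result extends to an unknown constant mean when $n\ge n_3$ and the field is slightly smoother. We also show that a random Latin hypercube needs a factor of order at least $\sqrt m$ more stations to match the cluster of $n_k$ stations, for $k\ge2$.

In Section 5 we take the Gaussian covariance, with $5\le n\le m+1$ and a correlation length that is large in terms of $n$. Then $t_n$ is not attained, and all the stations of a minimizing sequence converge to the centre.

The closest earlier results known to us are of three kinds. For the geometric criteria of covering and quantization, Zhigljavsky and Noonan (2020) and Pronzato and Zhigljavsky (2026) found that designs in a high-dimensional cube improve when they are shrunk. For random stations, Ghorbani et al. (2021) showed that kernel methods learn one polynomial degree for each power of $m$, the higher degrees acting like noise; Theorem 4.4 uses this idea. Finally, points that differ from an anchor in only a few coordinates are a familiar tool for upper bounds in high-dimensional integration (Kuo et al. 2010), and our cluster is of a similar type. None of these results says where the stations of an optimal kriging network must be.

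Our lower bound refines the eigenvalue bound of Micchelli and Wahba (1981). Its additional ingredient is that the span of the observations, in the spectral domain, is invariant under differentiation, and the stations appear as eigenvalues of the derivatives. This structure is known in polynomial interpolation (de Boor and Ron 1990; Möller and Stetter 1995). We use it quantitatively.

## 2. The model; the eigenfunctions of the covariance; and a network with a single site:

Let $\mu$ be the uniform probability on $A=[-1,1]^m$, and let $x^{(1)},\dots,x^{(m)}$ be the coordinates of $x$. We assume the following model.

1) The mean of $Z$ is known, and we take it to be zero.

2) For a fixed $\theta>0$ the covariance is
$$K(x,y)=\prod_{u=1}^m\rho\big(\varepsilon(x^{(u)}-y^{(u)})\big),\qquad \varepsilon^2=\frac\theta m,\qquad\rho(h)=\int e^{ih\omega}p(\omega)\,d\omega .$$

3) The probability density $p$ is even, positive and $C^2$, with variance 1 and finite sixth moment. The function $s=-p'/p$ has a bounded derivative. With $q_0=1$, $q_1=\omega$, $q_2$ the first orthonormal polynomials of $p$, the odd function
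$$\tau(\omega)=\frac1{p(\omega)}\int_\omega^\infty q_2\,p$$
belongs to $L^2(p)$.

Two examples satisfy these assumptions:

a) The Gaussian covariance, for which $p$ is normal and $\tau$ is linear.

b) The product Matérn covariance of order $\nu>3$, for which $p\propto(1+\omega^2/(2\nu-2))^{-\nu-1/2}$ and $\tau=O(1+|\omega|^3)$.

Through Section 4 we suppose $1\le n\le m^\kappa$ and $m\ge m_0$. The number $m_0$, the positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $p,\theta,\kappa$. The integer $k$ of (1.1) is then bounded. We put $\delta=nm^{-k-1}$ and note that $m^{-2}\le C\delta$.

Let $H$ be the complex space $L^2(p^{\otimes m})$. The variable $Z(x)$ corresponds isometrically to $\chi_x(\omega)=e^{i\varepsilon x\cdot\omega}$. Let $V$ be the $n$-dimensional span of $\chi_{x_1},\dots,\chi_{x_n}$, and $P$ the orthogonal projection on $V$. Then
$$t(X)=\int\|\chi_x-P\chi_x\|^2\,d\mu(x).$$

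In one variable, the operator $f\mapsto\frac12\int_{-1}^1\langle f,\chi_x\rangle\chi_x\,dx$ is positive, has trace 1, has a real kernel, and commutes with $\omega\mapsto-\omega$. Choose an orthonormal basis of real eigenfunctions $\varphi_j$, each even or odd, with eigenvalues $\lambda_j$. Number them so that $\lambda_0\ge\lambda_1\ge\lambda_2$ are the three largest.

For $\alpha\in\mathbb N^m$ put $\varphi_\alpha=\prod_u\varphi_{\alpha_u}(\omega_u)$, $\lambda_\alpha=\prod_u\lambda_{\alpha_u}$ and $w_\alpha=\|P\varphi_\alpha\|^2$. Then

$$t(X)=\sum_\alpha\lambda_\alpha(1-w_\alpha),\qquad 0\le w_\alpha\le1,\qquad\sum_\alpha w_\alpha=n.\tag{2.1}$$

**Lemma 2.1:** Let $\mathcal P_l$ denote the polynomials of degree at most $l$ in one variable. Then $\lambda_0=1-O(\varepsilon^2)$, $\lambda_1\asymp\varepsilon^2$, $\lambda_2\asymp\varepsilon^4$ and $\sum_{j\ge3}\lambda_j=O(\varepsilon^6)$. For $j\le2$, $\varphi_j$ has the parity of $j$. With suitable signs,
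$$\|\varphi_0-q_0\|+\|\varphi_1-q_1\|=O(\varepsilon^2),\qquad\|\varphi_2-q_2\|=O(\varepsilon),\qquad\operatorname{dist}(\varphi_0,\mathcal P_2)=O(\varepsilon^3).$$

**Proof:** Taylor's formula gives, for $l=0,1,2$,
$$\sum_j\lambda_j\operatorname{dist}(\varphi_j,\mathcal P_l)^2=\frac12\int_{-1}^1\operatorname{dist}(\chi_x,\mathcal P_l)^2\,dx\le C\varepsilon^{2l+2}.\tag{2.2}$$
The trace of a positive operator on a subspace of dimension $l+1$ is at most the sum of its $l+1$ largest eigenvalues (Fan 1949). Hence $\sum_{j>l}\lambda_j\le C\varepsilon^{2l+2}$.

The nonzero $\lambda_j$ are the squared singular values of the map $g\mapsto\frac12\int_{-1}^1 g(x)\chi_x\,dx$. This map sends the Legendre polynomial of degree $j\le2$ to $\varepsilon^j(c_j\omega^j+O(\varepsilon))$, with $c_j\ne0$. Since $1,\omega,\omega^2$ are linearly independent, the min-max principle gives $\lambda_j\ge c\varepsilon^{2j}$ for $j\le2$.

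Now (2.2) yields $\operatorname{dist}(\varphi_j,\mathcal P_l)\le C\varepsilon^{l+1-j}$ for $j\le l\le2$. Taking $l=j$ and using orthogonality gives $\varphi_j=\pm q_j+O(\varepsilon)$, which fixes the parities. The other estimates follow from the cases $l>j$ and parity. Q.E.D.

Call $\sum_u(\alpha_u-1)_+$ the *excess* of $\alpha$, and write $|\alpha|=\sum_u\alpha_u$. By Lemma 2.1,

$$\sum_{\text{excess}=1}\lambda_\alpha\le m\lambda_2\le\frac Cm,\qquad\sum_{\text{excess}\ge2}\lambda_\alpha\le(m\lambda_2)^2+m\sum_{j\ge3}\lambda_j\le\frac C{m^2}.\tag{2.3}$$

When the excess is at most 1, we have $\lambda_\alpha\le(C/m)^{|\alpha|}$, and we put $q_\alpha=\prod_uq_{\alpha_u}(\omega_u)$. We use four sets of indices:

- $S$ consists of the $\alpha$ of excess 0 with $|\alpha|=k-1$. Their common eigenvalue is $\lambda_S\asymp m^{1-k}$.
- $B$ consists of the $\alpha\notin S$ of excess at most 1 with $|\alpha|\le k-1$.
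- $E$ consists of the $\alpha$ of excess at most 1 with $|\alpha|=k$. On $E$, $\lambda_\alpha\asymp m^{-k}$.
- $E'$ consists of the $\min(n-n_k,\#E)$ elements of $E$ with the largest eigenvalues.

For $k\ge2$ we have $n_k=\binom m{k-1}+O(m^{k-2})$, and $n_1=1$. Considering separately $E'\ne E$ and $E'=E$, we get

$$0\le n-\#S-\#E'\le Cn/m.\tag{2.4}$$

**Lemma 2.2:**

(a) If $\alpha\in B\cup S\cup E$, then $\|\varphi_\alpha-q_\alpha\|^2\le C/m$.

(b) For all coefficients $a_\alpha$, $\ \|\sum_{S\cup E}a_\alpha(\varphi_\alpha-q_\alpha)\|^2\le (C/m)\sum|a_\alpha|^2$.

(c) If $\alpha$ has excess 0 and $|\alpha|\le k-1$, then
$$\varphi_\alpha=q_\alpha+r_\alpha+\tilde r_\alpha,\qquad r_\alpha=\beta_{|\alpha|}\sum_{u:\,\alpha_u=0}q_2(\omega_u)\,q_\alpha ,$$
where $\beta_{|\alpha|}=O(1/m)$ is real, $\|\tilde r_\alpha\|=O(1/m)$, and $r_\alpha$ is orthogonal to $q_\alpha$ and to $\tilde r_\alpha$.

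**Proof:** We have $\langle\varphi_j,q_j\rangle=1-O(m^{-2})$ for $j=0,1$, and $\langle\varphi_2,q_2\rangle=1-O(1/m)$. Hence $\langle\varphi_\alpha,q_\alpha\rangle=1-O(1/m)$, which is (a).

Consider the matrix $M=(\langle\varphi_\alpha,q_{\alpha'}\rangle)$ indexed by $S\cup E$. By parity, an off-diagonal entry vanishes unless $\alpha'$ is obtained from $\alpha$ by moving its entry 2 to a zero coordinate. Such an entry contains the factor $\langle\varphi_2,q_0-\varphi_0\rangle\langle\varphi_0-q_0,q_2\rangle=O(m^{-2})$. There are at most $m$ of them in each row and column, so $\|M-I\|\le C/m$. The Gram matrix of the $\varphi_\alpha-q_\alpha$ is $2I-M-M^*$, and (b) follows.

For (c), use the orthogonal decompositions
$$\varphi_0=a_0+\beta q_2+y_0,\qquad\varphi_1=a_1q_1+y_1,$$
where $y_0\perp\mathcal P_2$, $\beta=O(1/m)$, $\|y_0\|^2=O(m^{-3})$ and $\|y_1\|^2=O(m^{-2})$. Expanding the product $\varphi_\alpha$ gives mutually orthogonal terms. The first is $(1-O(1/m))q_\alpha$. The terms with exactly one factor $\beta q_2$ and no factor $y_0$ or $y_1$ form $r_\alpha$. The remaining terms have total squared norm at most $k\|y_1\|^2+m\|y_0\|^2+m^2\beta^4=O(m^{-2})$. Q.E.D.

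Let $r^2=O(1/m)$ be the common value of $\|r_\alpha\|^2$ on $S$, and define

$$t^*(n)=\lambda_S\,\#S\,r^2+\sum_{\alpha\notin B\cup S\cup E'}\lambda_\alpha.\tag{2.5}$$

Put $\mathbf 1=(1,\dots,1)$. For small $h>0$, the **cluster** $X_h$ consists of the $n_k$ points
$$h\alpha+jh^2\mathbf 1\qquad(\alpha\in\mathbb N^m,\ j\in\mathbb N,\ |\alpha|+j\le k-1)$$
and the points $h\alpha$ with $\alpha\in E'$. Any stations left over are put at other points within distance $h$ of the origin.

**Theorem 2.3:** $\ \limsup_{h\to0}t(X_h)\le t^*(n)+C\delta$.

**Proof:** Say that a polynomial is *read* if it is the limit as $h\to0$, both in $H$ and pointwise, of elements of the space $V$ belonging to $X_h$.

The products $\prod_u\big((e^{i\varepsilon h\omega_u}-1)/(i\varepsilon h)\big)^{\alpha_u}$ tend to $\omega^\alpha$ and are dominated by $|\omega^\alpha|$. It follows that $q_\alpha$ is read for every $\alpha\in B\cup S\cup E'$. Next,
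$$\Lambda_h=h^{-2}\sum_u\big(e^{i\varepsilon h\omega_u}-1\big)-h^{-3}\big(e^{i\varepsilon h^2\mathbf 1\cdot\omega}-1\big)$$
tends to $-\varepsilon^2|\omega|^2/2$ and is dominated by a multiple of $|\omega|^2$. Multiplying it by the products above shows that $|\omega|^2q_\alpha$ is read when $\alpha$ has excess 0 and $|\alpha|\le k-2$. The sixth moment justifies the convergence in $H$. For these $\alpha$, the function $r_\alpha$ is within $O(1/m)$ of the read polynomial $\beta_{|\alpha|}\sum_{u=1}^mq_2(\omega_u)q_\alpha$.

Lemma 2.2 therefore bounds $\limsup_{h\to0}(1-w_\alpha)$ by

- $C/m^2$, for $\alpha\in B$ of excess 0;
- $C/m$, for $\alpha\in B$ of excess 1 and for $\alpha\in E'$;
- $r^2+C/m^2$, for $\alpha\in S$.

Substitute these bounds in (2.1), and use $\sum\lambda_\alpha=1$, (2.3) and $\sum_{E'}\lambda_\alpha\le Cnm^{-k}$. Q.E.D.

## 3. A lower bound valid for every network:

The first term of (2.5) is absent from the classical eigenvalue bound, and it can be $m$ times larger than $\delta$. We shall show that no network can remove it. The reason is that $V$ is invariant under every $\partial_u=\partial/\partial\omega_u$.

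Write $\partial_u^*=s(\omega_u)-\partial_u$. If $f,y$ are $C^1$ and $f,\partial_uf,y,\partial_u^*y$ lie in $H$, then integration by parts gives $\langle\partial_uf,y\rangle=\langle f,\partial_u^*y\rangle$. In one variable $\partial^*\tau=q_2$. Since $|s(\omega)|\le C|\omega|$, the function $\partial^*y$ lies in $L^2(p)$ and has mean zero for each of $y=1,q_1,q_2,\tau$.

Let $Y=\operatorname{span}\{q_1,q_2,\tau\}$, a space of functions of mean zero. Let $\Gamma$ be the projection on the span of all products of at most $k$ functions from $Y$, taken in distinct coordinates.

**Lemma 3.1:** If $f$ is $C^1$ and $f,\partial_1f,\dots,\partial_mf\in H$, then $\sum_u\|\Gamma\partial_uf\|^2\le C\|f\|^2$.

**Proof:** The products $y$ formed from an orthonormal basis of $Y$ are an orthonormal basis of the range of $\Gamma$. So the sum equals $\sum_{u,y}|\langle f,\partial_u^*y\rangle|^2$.

Each $\partial_u^*y$ is a product of mean-zero factors of bounded norm, one for each coordinate in the set formed by $u$ and the coordinates of $y$. Such products are orthogonal when their sets differ. Each set arises from a bounded number of pairs $(u,y)$. Bessel's inequality gives the result. Q.E.D.

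For any network put
$$W=\sum_{\alpha\notin S\cup E}w_\alpha,\qquad D=\sum_{\alpha\in S}\|P\varphi_\alpha-q_\alpha\|^2 .$$

**Theorem 3.2:** Every network of $n$ stations satisfies
$$t(X)\ge t^*(n)-C\delta+c\,m^{-k}(W+mD).\tag{3.1}$$
Consequently $t_n=t^*(n)+O(\delta)$, and $\limsup_{h\to0}t(X_h)\le t_n+C\delta$.

**Proof:** For $\alpha\in S$ let $f_\alpha=P\varphi_\alpha$ and $g_\alpha=f_\alpha-q_\alpha$. We first prove that

$$\Big|\sum_S\langle g_\alpha,r_\alpha\rangle\Big|\le\frac Cm\sqrt{nD}.\tag{3.2}$$

For $\alpha\in S$ and $\alpha_u=0$, let $\tau_{u\alpha}=\tau(\omega_u)q_\alpha$. Let $\Gamma'\le\Gamma$ be the projection on the span of these functions, and let $P'$ be the projection on $\Gamma'V$. Since $q_\alpha\perp r_\alpha$ and $\partial_uf_\alpha\in V$,
$$\langle g_\alpha,r_\alpha\rangle=\langle f_\alpha,r_\alpha\rangle=\beta_{k-1}\sum_{u:\,\alpha_u=0}\langle\partial_uf_\alpha,\tau_{u\alpha}\rangle=\beta_{k-1}\sum_{u:\,\alpha_u=0}\langle\Gamma'\partial_uf_\alpha,P'\tau_{u\alpha}\rangle .$$

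Each $\tau_{u\alpha}$ has $k$ mean-zero factors, whereas $\partial_uq_\alpha$ involves fewer than $k$ coordinates. So $\Gamma'\partial_uf_\alpha=\Gamma'\partial_ug_\alpha$, and Lemma 3.1 gives $\sum_{\alpha,u}\|\Gamma'\partial_uf_\alpha\|^2\le CD$.

Each set of $k$ coordinates carries $k$ of the $\tau_{u\alpha}$, and $P'$ has rank at most $n$. Hence $\sum_{\alpha,u}\|P'\tau_{u\alpha}\|^2\le k\|\tau\|^2n$. The Cauchy–Schwarz inequality now gives (3.2).

By Lemma 2.2(c),
$$1-w_\alpha=\|r_\alpha+\tilde r_\alpha-g_\alpha\|^2=r^2+\|\tilde r_\alpha-g_\alpha\|^2-2\operatorname{Re}\langle g_\alpha,r_\alpha\rangle .$$
Put $\Theta=\sum_S(1-w_\alpha)-\#S\,r^2$. Since $\#S\le n$, we obtain

$$\Theta\ge\frac D2-\frac{Cn}{m^2}-\frac Cm\sqrt{nD}\ \ge\ \frac D4-\frac{C'n}{m^2}.\tag{3.3}$$

Choose $\ell\asymp m^{-k}$ such that $\lambda_\alpha\ge\ell$ on $E'$ and $\lambda_\alpha\le\ell$ on $E\setminus E'$. By (2.1) and (2.4),
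$$\begin{aligned}\sum_{E'}\lambda_\alpha(1-w_\alpha)-\sum_{E\setminus E'}\lambda_\alpha w_\alpha&\ge\ell\Big(\#E'-\sum_Ew_\alpha\Big)\\&=\ell\big(\#E'+\#S-n+W-\Theta-\#S\,r^2\big)\ \ge\ \ell(W-\Theta)-C\delta .\end{aligned}$$

An index outside $B\cup S\cup E$ either has excess at least 2 or has $\lambda_\alpha\le Cm^{-k-1}$. By (2.1) and (2.3), the sum of $\lambda_\alpha w_\alpha$ over these indices is at most $C\delta$. The terms of (2.1) indexed by $B$ are nonnegative. Altogether,
$$t(X)-t^*(n)\ge(\lambda_S-\ell)\Theta+\ell W-C\delta .$$
Since $\lambda_S-\ell\asymp m^{1-k}$, inequality (3.3) gives (3.1). The last two assertions follow from (3.1) and Theorem 2.3. Q.E.D.

## 4. Application to the location of optimal networks and to scattered networks:

For $z\in\mathbb R^m$, the operator $\partial_z=\sum_uz_u\partial_u$ maps $V$ into itself, with eigenvalues $i\varepsilon z\cdot x_1,\dots,i\varepsilon z\cdot x_n$. We shall show that for a good network most singular values of $\partial_z$ are small, in a suitable norm. For the others we need a bound that holds however close the stations are to each other.

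**Lemma 4.1:** For $f\in V$, $\ \|\partial_zf\|\le Cn^{3/2}|z|\,\|f\|$.

**Proof:** Let $|z|=1$. Orthonormalize $\chi_{x_1},\dots,\chi_{x_n}$ in order, obtaining $\psi_1,\dots,\psi_n$. The matrix $a_{jl}=\langle\partial_z\psi_l,\psi_j\rangle$ is upper triangular, and $|a_{jj}|=\varepsilon|z\cdot x_j|\le\sqrt\theta$.

The commutator $\partial_z\partial_z^*-\partial_z^*\partial_z$ is multiplication by the bounded function $\sum_uz_u^2s'(\omega_u)$. Hence
$$\sum_l|a_{jl}|^2\le\|\partial_z^*\psi_j\|^2\le\|\partial_z\psi_j\|^2+C=\sum_l|a_{lj}|^2+C .$$
Summing over $j\le J$ and cancelling gives $\sum_{j\le J<l}|a_{jl}|^2\le CJ$. Thus every entry is at most $C\sqrt n$ in modulus. Q.E.D.

**Theorem 4.2:** (Concentration theorem) Let $\eta\ge1/m$, and let $X$ be a network of $n$ stations with $t(X)\le t_n+\eta\,nm^{-k}$. Then for every $R\ge1$,
$$\#\{j:|x_j|>R\}\le C\eta\,n\Big(\frac m{R^2}+\log m\Big).\tag{4.1}$$
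In particular, $\eta=1/m$ gives (1.2).

**Proof:** Put $N=W+mD+n/m$. By Theorem 3.2, $N\le C\eta n$.

Let $\Pi_S$ and $\Pi_E$ be the projections on the spans of the $q_\alpha$ with $\alpha\in S$ and with $\alpha\in E$, and let $G=I-\Pi_S-\Pi_E$. Lemma 2.2(b) gives
$$\|Gf\|^2\le2\sum_{\alpha\notin S\cup E}|\langle f,\varphi_\alpha\rangle|^2+\frac Cm\|f\|^2 .$$
Summing over an orthonormal basis of $V$ gives the Hilbert–Schmidt bound $\|GP\|_{HS}^2\le CN$.

Let $V_*$ denote $V$ with the Hilbert norm
$$\|f\|_*^2=\|f-\Pi_Sf\|^2+\frac1m\|\Pi_Sf\|^2 .$$

*Step 1: $G$ is small on most of $V_*$.* For $f\in V$ put $a_\alpha=\langle f,q_\alpha\rangle$ for $\alpha\in S$, and write
$$f=\sum_Sa_\alpha P\varphi_\alpha+\tilde f,\qquad\tilde f=P\Big(f-\sum_Sa_\alpha\varphi_\alpha\Big).$$
We have $\sum|a_\alpha|^2\le m\|f\|_*^2$, and Lemma 2.2(b) gives $\|\tilde f\|\le C\|f\|_*$. Moreover
$$Gf=\sum_Sa_\alpha G(P\varphi_\alpha-q_\alpha)+GP\tilde f .$$
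So $G:V_*\to H$ has squared Hilbert–Schmidt norm at most $2mD+C\|GP\|^2_{HS}\le C_1N$.

Hence there is a subspace $V_0\subset V$, of codimension $b\le2C_1N$, on which $\|Gf\|^2\le\frac12\|f\|_*^2$. On this subspace

$$\|f\|_*^2\le2\Big(\|\Pi_Ef\|^2+\frac1m\|\Pi_Sf\|^2\Big).\tag{4.2}$$

*Step 2: most singular values of $\partial_z$ are small.* Define $L_z:V_*\to H$ by
$$L_zf=\Pi_E\partial_zf+m^{-1/2}\,\Pi_S\partial_zf .$$
Differentiating $q_\alpha$ gives zero or a multiple of some $q_{\alpha'}$ with $|\alpha'|=|\alpha|-1$. Therefore
$$\Pi_E\partial_uf=\Pi_E\partial_uGf,\qquad\Pi_S\partial_uf=\Pi_S\partial_u(f-\Pi_Sf).$$
Let $z$ be a standard normal vector. Since $\Pi_S,\Pi_E\le\Gamma$, Lemma 3.1 gives $\mathbb E\|L_zf\|^2\le C\|Gf\|^2+C\|f\|_*^2/m$. Summing over an orthonormal basis of $V_*$ gives $\mathbb E\|L_z\|_{HS}^2\le C_2N$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\partial_z$ on $V_*$. The subspace $\{f:\partial_zf\in V_0\}$ has codimension at most $b$, and on it $\|\partial_zf\|_*\le\sqrt2\,\|L_zf\|$ by (4.2). By the min-max principle,

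$$\sum_{j>b}\sigma_j^2\le2\|L_z\|_{HS}^2 .\tag{4.3}$$

*Step 3: from singular values to stations.* Suppose that $M\ge1$ stations satisfy $|x_j|>R$, and put $J=\lceil M/2\rceil$. For each of them, $|z\cdot x_j|<R/10$ has probability at most $0.08$. By Markov's inequality, the following three events fail with probabilities at most $0.16$, $1/4$ and $1/m$:

- at least $J$ eigenvalues of $\partial_z$ have modulus at least $\varepsilon R/10$;
- $\|L_z\|_{HS}^2\le4C_2N$;
- $|z|\le m$.

Fix a $z$ for which all three hold. The norms $\|\cdot\|$ and $\|\cdot\|_*$ differ by a factor at most $\sqrt m$, so Lemma 4.1 gives $\sigma_1\le m^{C_3}$.

If $J\le b\log m$, then $M\le CN\log m$ and (4.1) holds. Otherwise $J-b\ge J/2$ and $b/(J-b)\le2/\log m$.

Weyl's inequality (Weyl 1949) states that the product of the moduli of any $J$ eigenvalues of a matrix is at most the product of its $J$ largest singular values. Combining it with (4.3) and the arithmetic–geometric mean inequality, we get
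$$\Big(\frac{\varepsilon R}{10}\Big)^J\le m^{C_3b}\Big(\frac{16C_2N}{J}\Big)^{(J-b)/2}.$$
Divide by $(\varepsilon R/10)^b\ge m^{-b}$ and take the root of order $J-b$. This gives
$$\frac{\varepsilon R}{10}\le e^{2(C_3+1)}\Big(\frac{16C_2N}{J}\Big)^{1/2}.$$
Since $\varepsilon^2=\theta/m$, we conclude that $M\le CmN/R^2$, and (4.1) holds again. Q.E.D.

**Corollary 4.3:** Suppose that $p$ also has a finite eighth moment, and that the mean of $Z$ is an unknown constant. Let $t^\circ$ and $t_n^\circ$ be the criterion and its infimum for the best linear unbiased predictor. If $\eta\ge\max(1/m,\,m/n)$ and $t^\circ(X)\le t_n^\circ+\eta nm^{-k}$, then (4.1) holds. In particular, for $n\ge n_3$, (1.2) holds whenever $t^\circ(X)\le t_n^\circ+\delta$.

**Proof:** If $k=1$, then $\eta\ge1/2$ and there is nothing to prove. Let $k\ge2$. Since $t\le t^\circ$, it is enough by Theorems 3.2 and 4.2 to show that $t_n^\circ\le t^*(n)+C\eta nm^{-k}$.

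An element $f\in V$ represents an unbiased predictor exactly when $f(0)=1$. Let $U$ be spanned by the polynomials $q_\alpha$ and $|\omega|^2q_\alpha$ used in the proof of Theorem 2.3. When $k\ge3$ add $|\omega|^4$, which is read through $\Lambda_h^2$.

Put $l=\min(k-1,2)$ and $\psi=(1-|\omega|^2/m)^l\in U$. Then $\psi(0)=1$ and $\|\psi\|^2\le Cm^{-l}$. Let $P_U$ be the projection on $U$, and $b(x)=1-(P_U\chi_x)(0)$. The polynomial $P_U\chi_x+b(x)\psi$ is read and equals 1 at the origin. Since $1\in V$ for the cluster, it is a limit of unbiased predictors. Therefore
$$t_n^\circ\le\int\big(\operatorname{dist}(\chi_x,U)^2+|b(x)|^2\|\psi\|^2\big)d\mu\le t^*(n)+C\delta+Cm^{-l}\sup_A|b|^2 .$$
As $m^{-l}\le C\eta nm^{-k}$, it remains to show that $b$ is bounded.

Only the part of $U$ that is even in every coordinate contributes to $(P_U\chi_x)(0)$. This part has an orthogonal basis consisting of the constant 1, the sums $Q_I=\sum_{u\in I}q_2(\omega_u)$ over the blocks $I$ of a partition of the coordinates, and, when $k\ge3$,
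$$Q=\sum_{u\ne v}(\omega_u^2-1)(\omega_v^2-1)+\sum_u\tilde q(\omega_u).$$
Here $\tilde q$ is $\omega^4$ minus its projection on $\mathcal P_2$.

Both $q_2$ and $\tilde q$ are orthogonal to $\mathcal P_1$, so $\langle\chi_x,Q_I\rangle=O(\#I/m)$ and $\langle\chi_x,Q\rangle=O(1)$. The ratios $Q_I(0)/\|Q_I\|^2$ and $Q(0)/\|Q\|^2$ are bounded. Hence $b$ is bounded. Q.E.D.

Call a network *scattered* if $|x_j|^2\ge m/4$ for all $j$, and $|x_j\cdot x_l|\le m^{3/4}$ for all $j\ne l$. For $m\le n\le m^\kappa$, independent uniform stations and random Latin hypercubes are scattered with probability tending to 1. Indeed, their $m$ coordinates are independent, $\mathbb E|x_j|^2=m/3$ and $\mathbb E\,x_j\cdot x_l=O(m/n)$, so Hoeffding's inequality and a union bound apply.

**Theorem 4.4:** Let the mean be known, and fix $k\ge2$. There is $c_1>0$ with the following property for large $m$. If $h$ is small enough, the cluster $X_h$ of $n_k$ stations has a smaller value of $t$ than every scattered network of $n$ stations with $n_k\le n\le c_1m^{k-1/2}$.

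**Proof:** For $\alpha$ of excess 0,
$$\langle\chi_x,q_\alpha\rangle=i^{|\alpha|}K(x,0)\prod_{u:\,\alpha_u=1}y_u(x),\qquad y_u(x)=-\frac{\rho'}{\rho}(\varepsilon x^{(u)})=\varepsilon x^{(u)}+O(\varepsilon^3),$$
and $K(x,0)\asymp1$. Project the $\chi_{x_j}$ on the span of the $q_\alpha$ of excess 0 and degree $J=4k+1$. The $(j,l)$ entry of the resulting Gram matrix is $K(x_j,0)K(x_l,0)$ times the elementary symmetric function of order $J$ of the $m$ numbers $y_u(x_j)y_u(x_l)$.

These numbers have sum $\theta\,x_j\cdot x_l/m+O(1/m)$, and their power sum of order $a\ge2$ is $O(m^{1-a})$. By Newton's identities, the diagonal entries are at least $c$ and the others are $O(m^{-J/4})$. As $n\le m^k$, the Gram matrix is at least $c_0I$ for some $c_0>0$.

For $f=\sum_ja_j\chi_{x_j}$ write $\Pi_Sf=Fa$, so that $\operatorname{tr}FF^*\le n$. For $\alpha\in S$,
$$\|q_\alpha-f\|^2\ge\|q_\alpha-Fa\|^2+c_0|a|^2\ge\big\langle(I+FF^*/c_0)^{-1}q_\alpha,q_\alpha\big\rangle .$$
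Take $f=P\varphi_\alpha$, sum over $S$, and apply Jensen's inequality. This gives
$$D\ge\frac{(\#S)^2}{\#S+n/c_0}\ge\frac{c\,m^{2k-2}}{n}.$$
Also $t^*(n)\ge t^*(n_k)-Cnm^{-k}$. Hence (3.1) gives
$$t(X)-t^*(n_k)\ge c\,m^{k-1}/n-Cnm^{-k}\ge(c/c_1-Cc_1)\,m^{-1/2}.$$
For small $c_1$ this exceeds the remainder $Cm^{-2}$ that Theorem 2.3 gives for $n_k$ stations. Q.E.D.

## 5. Exact collapse for the Gaussian covariance; and consequences for network design:

Theorem 4.2 allows the stations to remain at bounded positive distances from one another. In the following case they cannot. Here $\varepsilon$ is a free parameter, and constants depend only on $n$.

**Theorem 5.1:** For each $n\ge5$ there is $\varepsilon_0(n)>0$ with the following property. Let $K(x,y)=\exp(-\varepsilon^2|x-y|^2/2)$ with $0<\varepsilon\le\varepsilon_0(n)$, let the mean be known, and let $m\ge n-1$. Then $t_n$ equals the integrated variance of the error of estimation from $Z(0)$ and $n-1$ first partial derivatives of $Z$ at $0$. No network attains $t_n$. If $t(X)\to t_n$ along a sequence of networks, then all their stations tend to $0$.

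**Proof:** Put $d=n-1$ and $y_j=\varepsilon x_j$. We work in the Hilbert space of real power series in $\xi\in\mathbb R^m$ with orthonormal basis $\xi^\alpha/\sqrt{\alpha!}$. In this space $\langle f,e^{y\cdot\xi}\rangle=f(y)$, and $Z(x)$ corresponds to $e^{-|y|^2/2}e^{y\cdot\xi}$ with $y=\varepsilon x$.

Now let $V$ be the span of the $e^{y_j\cdot\xi}$, with projection $P$ and orthonormal basis $\psi_j$. Then
$$1-t(X)=\Phi\int e^{-\varepsilon^2|x|^2}d\mu(x),\qquad\Phi=\sum_j\mathbb E\,\psi_j(y)^2,$$
where $y$ has density proportional to $e^{-|y|^2}$ on $[-\varepsilon,\varepsilon]^m$. The coordinates of $y$ are independent and symmetric, with variance $\sigma^2\asymp\varepsilon^2$.

The space spanned by $1,\xi_1,\dots,\xi_d$ corresponds to the value and $d$ derivatives at $0$. It has $\Phi=1+d\sigma^2$, and it is a limit of spaces $V$. So it suffices to prove that every network with $\Phi\ge1+d\sigma^2-\varepsilon^4$ satisfies

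$$\Phi\le1+d\sigma^2-c\,\varepsilon^2\max_j|y_j|^2.\tag{5.1}$$

*Step 1: expansion of the criterion.* Let $L$ be the span of the $y_j$, and $y'$ the projection of $y$ on $L$. Averaging the inequality $\mathbb Ee^{v\cdot y}\le e^{\varepsilon^2|v|^2/2}$ over a normal vector $v\in L$ gives $\mathbb E\exp(|y'|^2/4\varepsilon^2)\le2^{n/2}$.

If $f$ is homogeneous of degree $j$ on $L$, then $f(y)^2\le\|f\|^2|y'|^{2j}/j!$, so $\mathbb Ef(y)^2\le2^{n/2}(2\varepsilon)^{2j}\|f\|^2$. For any series $f$ on $L$ and $\varepsilon\le1/4$ it follows that
$$\mathbb Ef(y)^2=f(0)^2+\sigma^2\big(|\nabla f(0)|^2+f(0)\Delta f(0)\big)+\varepsilon^4\langle Tf,f\rangle .$$
Here $T$ is symmetric, $\|T\|\le C$, $T$ preserves parity, and $\langle Tf,f\rangle=0$ for affine $f$.

Let $w_0$ and $w_+$ be the traces of $P$ on the constants and on the terms of degree at least 2. Summing over the $\psi_j$ gives

$$\Phi-1-d\sigma^2=-(1-\sigma^2)(1-w_0)-\sigma^2\big(w_+-\Delta(P1)(0)\big)+\varepsilon^4\operatorname{tr}(PT).\tag{5.2}$$

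We have $|\Delta(P1)(0)|\le\sqrt{2n}\,\|P1-1\|=\sqrt{2n(1-w_0)}$. Together with $\Phi\ge1+d\sigma^2-\varepsilon^4$, this forces $w_+\le C\varepsilon^2$. Therefore, for every $f\in V$, the part of degree at least 2 has norm at most $C\varepsilon$ times that of the affine part. In particular the $y_j$ are affinely independent.

*Step 2: coordinates for the network.* Write the affine hull of the $y_j$ as $a+L_0$, with $a\perp L_0$. Take orthonormal coordinates $z_1,\dots,z_d$ on $L_0$, and let $\xi_1,\dots,\xi_d$ now denote the matching coordinates of $\xi$. At the $n$ stations there are unique relations
$$z_iz_j=b_{ij}+\sum_l\gamma_{ij}^lz_l .$$
Reduce $(z_iz_j)z_l$ and $(z_iz_l)z_j$ by these relations, compare the coefficients of $z_l$, and sum over $l$. The result is

$$(d-1)\,b_{ij}=\sum_{l,r}\big(\gamma_{il}^r\gamma_{jr}^l-\gamma_{ij}^r\gamma_{rl}^l\big).\tag{5.3}$$

Let $f_0(\xi)+\sum_lf_l(\xi)z_l$ be the affine interpolant of $z\mapsto e^{(a+z)\cdot\xi}$ at the stations. Then $f_0,\dots,f_d$ is a basis of $V$, and
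$$f_0=e^{a\cdot\xi}\Big(1+\tfrac12\sum b_{ij}\xi_i\xi_j+\cdots\Big),\qquad f_l=e^{a\cdot\xi}\Big(\xi_l+\tfrac12\sum\gamma_{ij}^l\xi_i\xi_j+\cdots\Big).$$
For $l\ge1$, the quadratic part of $f_l$ has squared norm $|a|^2+\frac12\sum_{i,j}(\gamma_{ij}^l)^2$. Put $|\gamma|^2=\sum_{i,j,l}(\gamma^l_{ij})^2$ and $\zeta^2=|a|^2+|\gamma|^2$. By Step 1, $\zeta\le C\varepsilon$.

By (5.3), $b=O(\zeta^2)$. The relations then give $|z|^2\le C\zeta^2+C\zeta|z|$ at each station, so $\max_j|y_j|\le C\zeta$. Applying the relations repeatedly shows that, for $j\ge2$, the part of degree $j$ has norm at most $(C\zeta)^j$ in $f_0$, and at most $(C\zeta)^{j-1}$ in $f_l$.

The Gram matrix of the basis is thus $I+O(\zeta^2)$, with $\langle f_0,f_l\rangle=O(\zeta^3)$ for $l\ge1$. It follows that
$$w_+=d|a|^2+\tfrac12|\gamma|^2+O(\zeta^4),\qquad\Delta(P1)(0)=|a|^2+\operatorname{tr}b+O(\zeta^4).$$
Also $\operatorname{tr}(PT)=O(\zeta^2)$. Indeed, the terms of order zero vanish because they involve affine functions, and those of order one vanish by parity. Since $w_0\le1$, (5.2) becomes

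$$\Phi-1-d\sigma^2\le-\sigma^2\Big((d-1)|a|^2+\tfrac12Q(\gamma)\Big)+C\varepsilon^4\zeta^2,\qquad Q(\gamma)=|\gamma|^2-2\operatorname{tr}b.\tag{5.4}$$

*Step 3: $Q$ is positive definite when $d\ge4$.* By (5.3), $Q$ is a quadratic form on the arrays $\gamma_{ij}^l$ symmetric in $i,j$. Decompose $\gamma=\gamma^\circ+\gamma'$ orthogonally, where
$$(\gamma')_{ij}^l=\delta_{ij}v_l+v'_i\delta_{jl}+v'_j\delta_{il}$$
for two vectors $v,v'$, and every contraction of two indices of $\gamma^\circ$ vanishes. Each cross term in $Q$ contains such a contraction. Hence $Q(\gamma)=Q(\gamma^\circ)+Q(\gamma')$.

For $\gamma^\circ$, (5.3) and the Cauchy–Schwarz inequality give $(d-1)\operatorname{tr}b\le|\gamma^\circ|^2$. For $\gamma'$, substitution gives
$$|\gamma'|^2=d|v|^2+4v\cdot v'+2(d+1)|v'|^2,\qquad\operatorname{tr}b=-\big(|v|^2+d\,v\cdot v'+|v'|^2\big).$$
Therefore
$$Q(\gamma)\ge\frac{d-3}{d-1}|\gamma^\circ|^2+(d+2)\big(|v+v'|^2+|v'|^2\big)\ge c|\gamma|^2 .$$
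For small $\varepsilon$ the right side of (5.4) is thus at most $-c\varepsilon^2\zeta^2$. This proves (5.1). Q.E.D.

We end with the meaning of these results for network design.

1. A typical point of the cube has many coordinates of order one. A measurement there mixes the interactions that the network can estimate with a far larger number that it cannot. Differences taken at the centre separate the two kinds. By Theorem 4.4, for large $m$, the $m+2$ measurements giving the value, gradient and Laplacian at the centre are, with high probability, better than a random Latin hypercube of $c_1m^{3/2}$ stations, and also better than one of $10m$ stations.

2. Concentration is necessary for optimality. By (1.2) there is a radius $R$, independent of $m$ and $n$, that contains 99 percent of the stations of every network within $\delta$ of the infimum, once $m$ is large. Any two of these stations have correlation $1-O(1/m)$.

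3. The results assume exact measurements and a known covariance, and a very small cluster is sensitive to measurement error. Our proofs do not cover isotropic Matérn covariances or product Matérn covariances of order at most 3. We have not estimated how large $m$ must be. Theorem 5.1 establishes coalescence at the global optimum in dimension at least 4; it does not decide the planar examples of Crary and Stormann.

## REFERENCES:

(1) Cabannes, A. (1980): Application of best linear unbiased prediction to interpolation of random fields and to network design. Dept. of Mathematics, M.I.T., Technical report #17.

(2) Crary, S. and Stormann, J. (2015): Four-point, 2D, free-ranging, IMSPE-optimal, twin-point designs. arXiv:1510.01685.

(3) de Boor, C. and Ron, A. (1990): On multivariate polynomial interpolation. Constr. Approx. 6, 287-302.

(4) Fan, K. (1949): On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc. Nat. Acad. Sci. 35, 652-655.

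(5) Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021): Linearized two-layers neural networks in high dimension. Ann. Statist. 49, 1029-1054.

(6) Kuo, F.Y., Sloan, I.H., Wasilkowski, G.W. and Woźniakowski, H. (2010): Liberating the dimension. J. Complexity 26, 422-454.

(7) Loeppky, J.L., Sacks, J. and Welch, W.J. (2009): Choosing the sample size of a computer experiment: a practical guide. Technometrics 51, 366-376.

(8) Micchelli, C.A. and Wahba, G. (1981): Design problems for optimal surface interpolation. In Approximation Theory and Applications, Z. Ziegler (Ed.). Academic Press: New York.

(9) Möller, H.M. and Stetter, H.J. (1995): Multivariate polynomial equations with multiple zeros solved by matrix eigenproblems. Numer. Math. 70, 311-329.

(10) Pronzato, L. and Zhigljavsky, A. (2026): Sparse designs via quantization of the uniform measure on high-dimensional hypercubes. arXiv:2611.24507.

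(11) Sacks, J., Welch, W.J., Mitchell, T.J. and Wynn, H.P. (1989): Design and analysis of computer experiments. Statist. Sci. 4, 409-423.

(12) Weyl, H. (1949): Inequalities between the two kinds of eigenvalues of a linear transformation. Proc. Nat. Acad. Sci. 35, 408-411.

(13) Zhigljavsky, A. and Noonan, J. (2020): Covering of high-dimensional cubes and quantization. arXiv:2002.06118.
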